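# On the Condition Number and the Parallel Complexity of Strongly Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean circuit with $D$ layers of width $w$ is reformulated, in polylogarithmic parallel time, as the minimization of a strongly convex quadratic over a product of positive semidefinite cones. For $N=wD$ and any fixed $\varepsilon>0$, the dimension is polynomial in $N$ and the condition number is $\kappa=O(D^2N^{\varepsilon})$. Hence these problems are P-hard even when $\kappa$ is polynomially bounded. Also, every rational linear program or monotone linear complementarity problem has a convex reformulation of polynomial size that projected gradients solve in polynomially many iterations.

For strongly monotone semidefinite linear complementarity problems, local methods take about $\sqrt\kappa$ steps in the symmetric case and $\kappa$ steps in general. We consider parallel algorithms with polynomial work whose time depends on the input length through an arbitrarily small power. Such algorithms can lower either exponent of $\kappa$ if and only if all of P has uniform circuits of polynomial size and arbitrarily small polynomial depth. When only simple bounds are allowed, our reformulation has quasi-polynomial dimension in general, and polynomial dimension for circuits of polylogarithmic width.

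**Key words.** complementarity, box-constrained optimization, semidefinite cone, condition number, parallel complexity

**AMS subject classifications.** 90C33, 90C22, 90C60, 68Q17

## 1. Introduction.

Given a closed convex cone $\mathcal K\subset\mathbb R^n$, a matrix $M$, and a vector $c$, the conic linear complementarity problem asks for $x$ satisfying

$$x\in\mathcal K,\qquad Mx-c\in\mathcal K^\circ,\qquad \langle x,Mx-c\rangle=0, \tag{1}$$

where $\mathcal K^\circ=\{u \mid \langle u,v\rangle\ge0\ \forall v\in\mathcal K\}$. This is the generalized complementarity problem of [2] with $F(x)=x$ and $G(x)=Mx-c$.

We take $M$ positive definite, though not necessarily symmetric, so that the solution is unique. The condition number is $\kappa=\|M\|/\min_{\|v\|=1}\langle v,Mv\rangle$. For symmetric $M$, problem (1) amounts to minimizing a strongly convex quadratic on $\mathcal K$. The cone will be either $\mathbb R^n_+$ or a *semidefinite cone*, by which we mean a finite product of cones of symmetric positive semidefinite matrices.

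Andreani, Friedlander, and Santos [2] argue that complementarity problems can be solved efficiently by applying a local method to a smooth reformulation. Their theorems exclude spurious stationary points, but do not bound the effort. For (1), up to logarithmic factors, accelerated projected gradients need $\sqrt\kappa$ iterations in the symmetric case [19], and the extragradient method needs $\kappa$ iterations in general [23]. Since $\kappa$ may be exponential in the length of the data, two questions arise. Can a convex reformulation always make a local method efficient? And can a method that makes fuller use of the data, such as the high-order methods mentioned in [2], take essentially fewer steps?

Both questions are addressed by Theorem 5. It converts a computation with $D$ sequential stages and $N$ gates into a symmetric problem (1) on a semidefinite cone, of dimension $N^{O(1/\varepsilon)}$, with

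$$\sqrt\kappa\le DN^{\varepsilon}.$$

The conversion takes polylogarithmic parallel time, and $M$ does not depend on the input of the computation. Thus a local method on a convex reformulation matches the parallel time of any algorithm, up to the factor $N^\varepsilon$. It follows that an improvement of the exponent of $\kappa$, by algorithms with polynomial work and arbitrarily small power dependence on the input length, would parallelize all of P (Theorem 8). For the orthant we obtain the same bound on $\kappa$, with a dimension that is quasi-polynomial in general and polynomial for computations that use polylogarithmic memory.

The classical lower bounds [18], and their parallel versions [5], concern methods that see the problem only through an oracle. They need not survive when the data are given explicitly. For example, if $\mathcal K=\mathbb R^n$, then (1) is solved in polylogarithmic parallel time whatever $\kappa$ is [4].

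In [6] linear programming is proved P-hard, and in [21] so is the approximation of its optimal value. These reductions give no polynomial bound on the conditioning. When gates are replaced by inequalities such as $z\ge x+y-1$, an error may double at every layer.

The closest earlier results come from interactive proofs. In [7] every problem in P receives a public-coin protocol whose verifier uses polynomial time and $o(\log^2N)$ space. The no-signaling proofs of [12] lead in [11] to hardness of approximation for linear programs under polylogarithmic-space reductions. Both approaches produce linear programs of quasi-polynomial size.

We use the sum-check argument of [16], applied to a layer of a circuit as in [7, 8]. From [12] we take the idea of following, layer by layer, the event that several random evaluations are all correct. The passage from certificates to convex problems is that of [14, 22]. To our knowledge, the polynomial size and the Euclidean bound $\sqrt\kappa\le DN^\varepsilon$ are new. The size comes from a sum-of-squares version of the expander-walk estimate of [1]. Such certificates for the distance of expander codes were used for decoding in [10].

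Section 2 constructs an algebraic certificate that a circuit has been evaluated correctly. Section 3 turns it into a perturbed least-squares problem. Section 4 contains the consequences for the complexity of (1), and section 5 closes with open questions.

**Notation.** Matrix blocks are regarded as square matrices with the trace inner product. Logarithms are in base 2, $\oplus$ is addition modulo 2, and $[\,\cdot\,]$ is the indicator of a condition.

Circuits have fan-in two. Their size measures work, and their depth measures parallel time. A family of circuits is *uniform* if it is generated in space logarithmic in its size. A computation is *fast* if it is done by uniform circuits of polynomial size and polylogarithmic depth, both measured in the length of its input and output. Matrix products and powers, determinants, ranks, and solutions of linear systems over $\mathbb Q$ are fast [3, 4, 17].

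## 2. Certification results.

A *layered circuit* of width $w$ and depth $D$ computes $y^1,\dots,y^D\in\{0,1\}^w$ from an input $y^0$. Each coordinate of $y^{t+1}$ is a function of at most two coordinates of $y^t$, and the output is the first coordinate of $y^D$. We assume that one coordinate always equals 1. Every coordinate of $y^{t+1}$ is then a quadratic form in $y^t$ over $\mathbb F_2$.

Any circuit of depth $D$ can be put in this form, with width one more than its number of gates and inputs, by updating all its gates simultaneously $D$ times. We fix a layered circuit and put $N=wD$.

A *bit* is a named Boolean function of the input, and a *word* is a tuple of bits. We use a finite set $\mathcal B$ of bits, whose true values form a vector $a\in\{0,1\}^{\mathcal B}$. The variable $e\in\{0,1\}^{\mathcal B}$ represents a pattern of errors. The components of $a$ and $e$ along a word $u$ are written $a_u$ and $e_u$.

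DEFINITION 1. *A* term *is a function of $e$ of the form $[e_u=\sigma]$. A* rule *is a relation $a_{u'}=f(a_u)$ that holds for every input. A term is* void *if it is the product of a term and $[e_u=\sigma,\ e_{u'}=\sigma']$, where $u,u',f$ form a rule and*

$$f(\alpha\oplus\sigma)\ne f(\alpha)\oplus\sigma'\qquad\forall\,\alpha .$$

The last condition holds if $\sigma=0$ and $\sigma'\neq0$. For an $\mathbb F_2$-linear $f$, it holds whenever $\sigma'\ne f(\sigma)$. The constant 1 is a term, and so is any product of terms, by concatenation of words.

DEFINITION 2. *A* certificate *for $\Phi\preceq\Psi$ is an identity of functions on $\{0,1\}^{\mathcal B}$,*

$$\Psi-\Phi=\sum_\beta c_\beta\Big(\sum_i c_{\beta i}T_{\beta i}\Big)^2+\sum_\gamma d_\gamma V_\gamma , \tag{2}$$

*with rational coefficients, $c_\beta>0$, terms $T_{\beta i}$, and void terms $V_\gamma$. Its* weight *is $\sum_\beta c_\beta(\sum_i|c_{\beta i}|)^2$. Its* order *is at most $\rho$ if it lists at most $2^\rho$ terms, all with words of length at most $\rho$. It is* linear *if every square contains a single term.*

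The weight will control the condition number, and the order will control the dimension. We use two operations on certificates.

- Certificates may be combined with nonnegative coefficients. The weights combine in the same way, and the order grows by at most the logarithm of the number of summands.
- A certificate may be multiplied by a nonnegative combination of terms, since $Tq^2=(Tq)^2$ for a term $T$. The weight is multiplied by the sum of the coefficients. If the multiplier has at most $2^{\rho'}$ terms, of length at most $\rho'$, the order grows by at most $\rho'$.

Both operations preserve linearity. For a word $u$, let

$$E(u)=[e_u=0],\qquad Z(u)=1-E(u).$$

By distinguishing the position of the first error, we write $Z(u)$ as a sum of $|u|$ terms.

We now encode the layers. Fix a rational $\delta\in(0,1/2]$. Constants may depend on $\delta$, and $N$ is assumed large. Put

$$L=\lceil\log N\rceil,\quad d=\lceil L^\delta\rceil,\quad b=\lceil4\log L\rceil,\quad \nu=\max\{1,\lceil\log w/\log d\rceil\},\quad \Lambda=2^{db}.$$

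Let $\mathbb F$ be the field with $2^b$ elements, written as words of $b$ bits in a basis whose first element is 1. Choose $H\subset\mathbb F$ with $|H|=d$, and let $S=\mathbb F^\nu$. Then

$$\log|S|=O(L),\qquad \log\Lambda=O(L^\delta\log L),\qquad \Lambda\ge L .$$

Index the coordinates of a layer by $H^\nu$, padding with zeros. Let $\tilde y^t$ be the polynomial of degree less than $d$ in each variable that interpolates $y^t$ on $H^\nu$. Every value $\tilde y^t(r)$ is a word, and we define

$$\bar E_t=\frac1{|S|}\sum_{r\in S}E(\tilde y^t(r)),\qquad \bar Z_t=1-\bar E_t .$$

We denote by $e_{\rm out}$ the error in the output bit.

LEMMA 1. *The following inequalities have linear certificates of order $O(L)$ and weight $\Lambda^{O(1)}$:*

$$\bar Z_{t+1}\preceq4\bar Z_t, \tag{3}$$

$$\bar Z_t\bar E_t\preceq L^{-1}\bar Z_t, \tag{4}$$

$$e_{\rm out}\preceq2\bar Z_D . \tag{5}$$

*Proof.* Let $\psi$ be a word whose value is a form of degree $p\in\{1,2\}$ in $y^t$, with coefficients in $\mathbb F$. We claim that

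$$(1-L^{-1})Z(\psi)\preceq p\,\bar Z_t . \tag{6}$$

Let $\tilde C$ interpolate the coefficients of the form on $H^{p\nu}$, with degree less than $d$ in each variable. Put $g(r)=\tilde C(r)\tilde y^t(r)$ if $p=1$, and $g(r,r')=\tilde C(r,r')\tilde y^t(r)\tilde y^t(r')$ if $p=2$. For $r\in\mathbb F^i$, introduce the words

$$g_i(r)=\sum_{j\in H^{p\nu-i}}g(r,j),\qquad g_0=\psi .$$

For $r\in\mathbb F^{i-1}$, let $u$ be the word formed by the $2d-1$ coefficients of the univariate polynomial $g_i(r,\cdot)$. The word $g_{i-1}(r)$ and all the words $g_i(r,\xi)$, $\xi\in\mathbb F$, are obtained from $u$ by linear rules.

For a linear rule $a_{u'}=f(a_u)$, the function $Z(u')-[f(e_u)\ne0]$ is a combination of void terms, as one sees by expanding it over the values of $(e_u,e_{u'})$. Hence, up to void terms,

$$2^{-b}\sum_{\xi\in\mathbb F}Z(g_i(r,\xi))-(1-2d\,2^{-b})\,Z(g_{i-1}(r)) \tag{7}$$

is a function of $e_u$ alone. This function vanishes at $e_u=0$. Its other values lie in $[0,1]$, because a nonzero polynomial of degree less than $2d$ has fewer than $2d$ roots. It is therefore a combination of at most $\Lambda^2$ terms with coefficients in $[0,1]$, which certifies that (7) is nonnegative.

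At the last level, for $p=2$, the word $g(r,r')$ is obtained by a rule from $\tilde y^t(r)$ and $\tilde y^t(r')$. Expand

$$Z(\tilde y^t(r))+Z(\tilde y^t(r'))-Z(g(r,r'))$$

over the errors in these three words. Only void terms receive negative coefficients, so this function is certified to be nonnegative. For $p=1$ the same holds for $Z(\tilde y^t(r))-Z(g(r))$.

Average these certificates over the evaluation points and chain them. Since

$$(1-2d\,2^{-b})^{p\nu}\ge1-4\nu d\,2^{-b}\ge1-L^{-1},$$

we obtain (6). Its weight is $\Lambda^{O(1)}$, its words have length $O(db)=O(L)$, and it has $|S|^2\Lambda^{O(1)}=2^{O(L)}$ terms.

Each $\tilde y^{t+1}(r)$ is a quadratic form in $y^t$, so averaging (6) over $r$ gives (3). Next take $p=1$ and $\psi=\tilde y^t(r)$, and multiply (6) by $Z(\psi)$. This gives $Z(\psi)\bar E_t\preceq L^{-1}Z(\psi)$, whose average over $r$ is (4). Finally, the output is the first bit of a word $\psi$ that is linear in $y^D$. Since $e_{\rm out}\preceq Z(\psi)$, we get (5). ∎

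Iterating (3) would give a weight exponential in $D$. To avoid this, we follow the event that many evaluations of a layer are simultaneously correct. The next lemma makes $\bar Z_t$ negligible on that event.

LEMMA 2. *Let $k=\lceil6L/\log L\rceil$. For each $t$ there is a function $\Gamma_t$ that is the average of*

$$E(\tilde y^t(r_1))\cdots E(\tilde y^t(r_{2k}))$$

*over a list of tuples in which each $r_i$ is uniformly distributed on $S$, and that satisfies*

$$\bar Z_t\Gamma_t\preceq N^{-3}. \tag{8}$$

*Either of the following can be arranged.*

(a) *For a fixed integer $m\geq 1$ and $N$ large in terms of $m$, the list has length $2^{O(mL)}$, and the certificate has order $O(mL)$ and weight $|S|^{1/m}\Lambda^{O(1)}$.*

(b) *The list has length $2^{O(\nu L)}$, and the certificate is linear, with order $O(\nu L)$ and weight $\Lambda^{O(1)}$.*

*Proof.* We omit the index $t$. Note that $kb=O(L)$ and $L^{-k/2}\le N^{-3}$.

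For (b), take $\Gamma=\bar E^{2k}$. Multiplying (4) by $\bar E^i$ for $0\le i<2k$ and chaining the results gives

$$\bar Z\Gamma\preceq L^{-2k}\bar Z\preceq N^{-3}.$$

The list has length $|S|^{2k}=2^{O(\nu L)}$, and the stated bounds follow.

For (a), let $h$ be the least power of 4 with $h^m\ge|S|$, so that $h\le4|S|^{1/m}$. Put $\Omega=(\mathbb Z/\sqrt h\,\mathbb Z)^2$. The Margulis–Gabber–Galil graph on $\Omega$ is an undirected 8-regular multigraph, given by explicit affine permutations, whose second eigenvalue is at most $5\sqrt2$ [9, Theorem 8.2].

Raising the matrix of its lazy random walk to a power $O(\log L)$, we obtain a symmetric matrix $A_1$ that is an average of $L^{O(1)}$ permutation matrices and satisfies

$$\|A_1-J_1\|<L^{-1}.$$

Here $J_1$ has all entries equal to $1/h$. Let $A=A_1^{\otimes m}$ and $J=J_1^{\otimes m}$, and let $\Delta_j$ act as $A_1-J_1$ on the $j$th factor. Telescoping gives

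$$A=J+\sum_{j=1}^m\Delta_jB_j,\qquad B_j=J_1^{\otimes(j-1)}\otimes I\otimes A_1^{\otimes(m-j)} . \tag{9}$$

Discarding bits gives a map $s\mapsto r(s)$ from $\Omega^m$ to $S$ that preserves the uniform distribution. We write $E[s]=E(\tilde y(r(s)))$.

Let $v=(v_s)_{s\in\Omega^m}$ be any vector whose entries are convex combinations of terms, and put $|v|^2=h^{-m}\sum_sv_s^2$. For a doubly stochastic matrix $B$,

$$|v|^2-|Bv|^2=\frac1{2h^{m}}\sum_{s,s',s''}B_{ss'}B_{ss''}(v_{s'}-v_{s''})^2 .$$

Thus

$$|Bv|^2\preceq|v|^2\qquad\text{with weight at most }2. \tag{10}$$

The $h\times h$ matrix $U=L^{-2}I-(A_1-J_1)^2$ is positive definite. Its triangular factorization gives $U=\sum_i\theta_il_il_i^T$, with rational $\theta_i>0$ and rational vectors $l_i$. Moreover,

$$h^{-1}\sum_i\theta_i\|l_i\|_1^2\le\operatorname{tr}U\le h.$$

Apply this factorization to the $j$th coordinate of $s$, and average over the other coordinates. We obtain

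$$|\Delta_jv|^2\preceq L^{-2}|v|^2\qquad\text{with weight at most }h. \tag{11}$$

Define $v^+_s=E[s]\,(Av)_s$. By (9), $(Av)_s=f_0+\dots+f_m$, where $f_0$ is the mean of the entries of $v$ and $f_j=(\Delta_jB_jv)_s$. The identity

$$(m+1)\sum_jf_j^2-\Big(\sum_jf_j\Big)^2=\sum_{i<j}(f_i-f_j)^2,$$

together with $(1-E[s])f_j^2\succeq0$, gives

$$(v_s^+)^2\preceq(m+1)\Big(E[s]f_0^2+\sum_{j\ge1}f_j^2\Big)$$

with weight $O(m^2b)$. Averaging over $s$, and using (11) for $B_jv$ and then (10), we get

$$|v^+|^2\preceq(m+1)\big(\bar Ef_0^2+mL^{-2}|v|^2\big). \tag{12}$$

Now $f_0^2$ is a convex combination of terms, and $f_0^2=|Jv|^2\preceq|v|^2$ by (10). Hence (4) yields

$$\bar Z\bar Ef_0^2\preceq L^{-1}\bar Zf_0^2\preceq L^{-1}\bar Z|v|^2 .$$

Multiplying (12) by $\bar Z$, we conclude that, for large $N$,

$$\bar Z|v^+|^2\preceq(m+1)(L^{-1}+mL^{-2})\,\bar Z|v|^2\preceq L^{-1/2}\bar Z|v|^2, \tag{13}$$

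with weight $h\Lambda^{O(1)}$.

Let $v^0$ be the vector of ones, let $v^{i+1}=(v^i)^+$, and put $\Gamma=|v^k|^2$. Chaining $k$ instances of (13) proves (8).

Expanding $\Gamma$ gives an average over a uniform point $s$ and two independent $A$-walks with $k$ vertices each, both starting at $s$. Every vertex is uniformly distributed. Listing the walks by their choices of permutations, we obtain $h^mL^{O(mk)}=2^{O(mL)}$ tuples. The same count shows that each instance of (13) has order $O(mL)$. These instances are only added together, so the final order is also $O(mL)$. ∎

THEOREM 3. *With either choice in Lemma 2, there is a certificate for*

$$e_{\rm out}\preceq\tfrac18+(1-\Gamma_0). \tag{14}$$

*In case* (a) *it has order $O(mL)$ and weight $D|S|^{1/m}\Lambda^{O(1)}$. In case* (b) *it is linear, with order $O(\nu L)$ and weight $D\Lambda^{O(1)}$. It does not depend on the input, and its construction from the circuit is fast.*

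*Proof.* For words $u_1,\dots,u_{2k}$,

$$\sum_iZ(u_i)-\Big(1-\prod_iE(u_i)\Big)=\sum_iZ(u_i)\,Z(u_1\cdots u_{i-1}).$$

Averaging gives $1-\Gamma_{t}\preceq2k\bar Z_{t}$, with a linear certificate of weight $L^{O(1)}$. Also, $1-\Gamma_t$ is a nonnegative combination of terms whose coefficients sum to $O(L)$. Therefore $\Gamma_{t+1}(1-\Gamma_t)\succeq0$, and (3) and (8) give

$$\Gamma_t-\Gamma_{t+1}\preceq\Gamma_t(1-\Gamma_{t+1})\preceq2k\,\Gamma_t\bar Z_{t+1}\preceq8k\,\Gamma_t\bar Z_t\preceq8kN^{-3}. \tag{15}$$

Similarly, $(1-\Gamma_D)(1-e_{\rm out})\succeq0$, and (5) and (8) give

$$e_{\rm out}\preceq1-\Gamma_D+\Gamma_De_{\rm out}\preceq1-\Gamma_D+2N^{-3}.$$

Add this to (15) for $t=0,\dots,D-1$. Since $(8kD+2)N^{-3}\le1/8$ for large $N$, we obtain (14). The weights of the $D+1$ summands add.

The terms and rules are indexed by explicit tuples of layers, field elements, error patterns, and walks, and can be listed independently of one another. The coefficients and the tables of the rules require only interpolation over $\mathbb F$, iterated sums and products, and the factorization of $U$, whose entries are ratios of minors. All these computations are fast, and none of them evaluates the circuit. ∎

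## 3. Perturbed problems.

We associate with the certificate a convex least-squares problem, and add a multiple of $\|x\|^2$ to it. In complementarity form, this is the perturbation $G+\mu F$ of [2, section 3]. The weight determines how large $\mu$ may be.

LEMMA 4. *Suppose that* (14) *has a certificate of order $\rho$ and weight at most an integer $W$. Suppose also that $\Gamma_0$ lists at most $2^\rho$ words, of length at most $\rho$. Put $R=4(1+W)$ and $\mu=(8R)^{-2}$.*

*Then there are a semidefinite cone $\mathcal K\subset\mathbb R^n$ with $n=2^{O(\rho)}$, a rational orthogonal projector $Q$, and, for each input, a rational vector $c=Qc$ with $\|c\|\le R$, such that the solution $x_*$ of*

$$\min\ \|Qx-c\|^2+\mu\|x\|^2\qquad\text{subject to}\quad x\in\mathcal K \tag{16}$$

*satisfies*

$$(x_*)_1\le\tfrac14\ \text{ if the output is }0,\qquad (x_*)_1\ge\tfrac34\ \text{ if the output is }1. \tag{17}$$

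*If the certificate is linear, we may take $\mathcal K=\mathbb R^n_+$. The data are computed by uniform circuits of size polynomial, and depth polylogarithmic, in $2^\rho$, $N$, and the length of the certificate.*

*Proof.* Write $T_{\beta i}=[e_{u_{\beta i}}=\sigma_{\beta i}]$ in (2), and discard zero coefficients. Choose powers of two $\omega_{\beta i}$ such that

$$\sqrt{c_\beta}\,|c_{\beta i}|\le\omega_{\beta i}^2\le4\sqrt{c_\beta}\,|c_{\beta i}| .$$

For an arbitrary $z\in\{0,1\}^{\mathcal B}$, let $\chi_\beta(z)$ be the vector with entries $\omega_{\beta i}[z_{u_{\beta i}}=\alpha]$, indexed by the pairs $(i,\alpha)$. Put

$$p(z)=\big(z_{\rm out},\ (\chi_\beta(z)\chi_\beta(z)^T)_\beta\big).$$

Let $\mathcal K$ be the product of $\mathbb R_+$ and one positive semidefinite cone for each $\beta$. Since $\|\chi_\beta(z)\|^2=\sum_i\omega_{\beta i}^2$, we have

$$p(z)\in\mathcal K,\qquad\|p(z)\|^2\le1+16W. \tag{18}$$

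Let $q(z)$ be the vector with the following coordinates:

(i) the constant 1;

(ii) $[z_u=\alpha]$, for each word $u$ listed in $\Gamma_0$ and each $\alpha$;

(iii) $[z_u=\alpha]$, for the word $u$ of each void term $V_\gamma$ and each $\alpha$ that violates the rule attached to $V_\gamma$.

At the true values $z=a$, the coordinates (iii) vanish, and the coordinates (ii) are determined by evaluations of $\tilde y^0$. Thus $q(a)$ is computed directly from the input.

Let $\mathcal L$ be the span of all the vectors $(p(z),q(z))$. Each coordinate is a multilinear polynomial in at most $2\rho$ of the variables. Distinct multilinear monomials are linearly independent functions, so $\mathcal L$ is the range of the matrix of coefficients of these polynomials. This matrix has $2^{O(\rho)}$ rows and columns. Define

$$\mathcal V=\{x\mid(x,q(a))\in\mathcal L\},\qquad\mathcal V_0=\{x\mid(x,0)\in\mathcal L\}.$$

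Let $Q$ be the orthogonal projector onto $\mathcal V_0^\perp$, and let $c$ be the point of least norm in $\mathcal V$. Both are obtained by rational linear algebra, and $Q$ does not depend on the input. Since $p(a)\in\mathcal V$,

$$c=Qp(a),\qquad \|c\|\le R,\qquad \|Qx-c\|=\operatorname{dist}(x,\mathcal V).$$

It remains to prove (17). Let $\zeta_\beta$ have the entry $\sqrt{c_\beta}\,c_{\beta i}/\omega_{\beta i}$ in position $(i,a_{u_{\beta i}}\oplus\sigma_{\beta i})$ for each $i$, and zeros elsewhere. These vectors are used only in the analysis. Denoting the matrix blocks of $x$ by $x_\beta$, consider the affine function

$$\phi(x)=(1-2a_{\rm out})(x_1-a_{\rm out})+\sum_\beta\zeta_\beta^Tx_\beta\zeta_\beta .$$

We have $\|\zeta_\beta\|^2\le\sqrt{c_\beta}\sum_i|c_{\beta i}|$, so $\phi$ has Lipschitz constant at most $\sqrt{1+W}$.

Substituting $e=z\oplus a$ in the certificate gives

$$\phi(p(z))=\tfrac18+1-\Gamma_0(z\oplus a)-\sum_\gamma d_\gamma V_\gamma(z\oplus a)\qquad\forall\,z .$$

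By Definition 1, each $V_\gamma(z\oplus a)$ is one of the coordinates (iii). The right-hand side is therefore a linear function of $q(z)$, and its value at $q(a)$ is $1/8$. Because $q$ includes the constant 1, the identity extends by linearity to $\mathcal L$. Hence $\phi=1/8$ on $\mathcal V$.

Comparing $x_*$ with the feasible point $p(a)$ in (16), and using (18), we obtain

$$\operatorname{dist}(x_*,\mathcal V)^2\le\mu(1+16W).$$

The blocks of $x_*$ are positive semidefinite, so

$$(1-2a_{\rm out})\big((x_*)_1-a_{\rm out}\big)\le\phi(x_*)\le\tfrac18+\sqrt{\mu(1+W)(1+16W)}\le\tfrac14 .$$

This is (17).

If the certificate is linear, each $\chi_\beta(z)$ and each $\zeta_\beta$ has a single nonzero entry. The matrices $\chi_\beta\chi_\beta^T$ and $\zeta_\beta\zeta_\beta^T$ are then diagonal, and we keep only the diagonal coordinates of each block. ∎

Problem (16) is (1) with $M=Q+\mu I$, whose condition number is at most $1+64R^2$. We can now state the main result.

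THEOREM 5. *Fix $\varepsilon\in(0,1)$. Every layered circuit of width $w$ and depth $D$, with $N=wD$ large enough, has reformulations* (16) *that satisfy* (17), *with $\mu=(8R)^{-2}$ and $\|c\|\le R$, of each of the following two kinds.*

(a) *$\mathcal K$ is a semidefinite cone, and*

$$n=N^{O(1/\varepsilon)},\qquad \sqrt\kappa\le 9R\le DN^\varepsilon .$$

(b) *$\mathcal K=\mathbb R^n_+$ and, with a constant depending on $\varepsilon$,*

$$n=N^{O(1+\log w/\log\log N)},\qquad \sqrt\kappa\le 9R\le D\,2^{(\log N)^\varepsilon}.$$

*Only $c$ depends on the input. The data are computed from the circuit and its input by uniform circuits of depth $(\log N)^{O(1)}$, whose size is polynomial in the stated bound for $n$.*

*Proof.* For (a), take $\delta=1/2$ and $m=\lceil20/\varepsilon\rceil$. Then

$$|S|\le(2L^4)^{1+2\log w/\log L}\le2L^4w^{10},\qquad \Lambda=N^{o(1)}.$$

The weight in Theorem 3 is thus at most $DN^{\varepsilon/2+o(1)}$, and the order is $O(L/\varepsilon)$.

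For (b), take $\delta\le\varepsilon/2$. The weight is $D\,2^{O(L^\delta\log L)}$, and the order is $O(L(1+\log w/\log L))$.

In both cases Lemma 4 completes the proof. ∎

Smaller circuits are covered by padding.

COROLLARY 6. *Every function computable in polynomial time has a fast reformulation* (16) *on a semidefinite cone, with polynomial dimension and polynomial condition number. The matrix depends only on the length of the input. From any starting point $x^0$, the projected gradient method recovers all the output bits in a number of iterations polynomial in that length and in $\log(2+\|x^0\|)$.*

*Proof.* The function has uniform circuits of polynomial size. Apply Theorem 5(a) to each output bit, with a common $R$, and take the direct sum of the resulting problems. The eigenvalues of $M$ remain in $[\mu,1+\mu]$. Hence the iteration

$$x\mapsto\Pi_{\mathcal K}\Big(x-\frac{Mx-c}{1+\mu}\Big)$$

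contracts with factor $1/(1+\mu)$. Moreover, $\|x_*\|\le\|c\|/\mu$ is polynomially bounded. By (17), any point within $1/8$ of $x_*$ gives the output bits by rounding. ∎

*Remark.* Corollary 6 applies to rational linear programs and monotone linear complementarity problems [13], however badly conditioned they are.

## 4. Equivalence results.

An *instance* of (1) consists of a cone, rational data $M$ and $c$, and positive integers $\kappa$ and $\tau$ written in unary, such that

$$\|M\|\le1,\qquad\langle v,Mv\rangle\ge\|v\|^2/\kappa\quad\forall v,\qquad\|c\|\le1 .$$

To *solve* it is to output a point within $1/\tau$ of the solution. We denote its length by $s$. Put $\alpha_0=1/2$ when we consider only symmetric $M$, and $\alpha_0=1$ when we consider general $M$.

DEFINITION 3. *An exponent $\alpha\ge0$ is* attainable *for a class of instances if, for every $\eta>0$, the class is solved by a uniform family of circuits, indexed by $(s,\kappa)$, of size polynomial in $s$ and depth $O(\kappa^\alpha s^\eta)$. The polynomial may depend on $\eta$.*

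The circuits have full access to the data. The definition therefore covers Newton, interior-point, and high-order methods, applied to (1) or to a merit function such as that of [2], provided that their total work is polynomial.

We first verify that the classical iteration bounds hold in this model. A single contraction, from [15], handles both cases.

LEMMA 7. *Instances on semidefinite cones or orthants are solved by uniform circuits of polynomial size and depth $\kappa^{\alpha_0}(\log s)^{O(1)}$.*

*Proof.* Let $G(x)=Mx-c$ and $\sigma>0$. Define the affine map $C$ by $C(x+\sigma G(x))=x-\sigma G(x)$, and put $T=(2\Pi_{\mathcal K}-I)\circ C$. The point $x+\sigma G(x)$ is fixed by $T$ exactly when $x=\Pi_{\mathcal K}(x-\sigma G(x))$, that is, when $x$ solves (1).

The map $2\Pi_{\mathcal K}-I$ is nonexpansive, and the linear part of $C$ is $(I-\sigma M)(I+\sigma M)^{-1}$. For symmetric $M$, take $\sigma=\lceil\sqrt\kappa\rceil$. The spectrum of $\sigma M$ lies in $[1/\sigma,\sigma]$, so $T$ contracts with factor $(\sigma-1)/(\sigma+1)$. For general $M$, take $\sigma=1$ and use

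$$\|v-Mv\|^2=\|v+Mv\|^2-4\langle v,Mv\rangle\le(1-1/\kappa)\|v+Mv\|^2 .$$

The solution has norm at most $\kappa$. Thus $O(\kappa^{\alpha_0}\log s)$ iterations from the origin suffice, even if each is computed with a sufficiently small inverse-polynomial error.

Each iteration is fast at this accuracy. Indeed, the projection of a block with symmetric part $X$ is $(X+|X|)/2$. After scaling so that $\|X\|\le1$, the binomial series for $|X|=(I-(I-X^2))^{1/2}$ has error $O(j^{-1/2})$ after $j$ terms. A matrix polynomial of polynomial degree is therefore enough. ∎

We next write (16) as an instance of each type.

In the symmetric case, take the matrix $(Q+\mu I)/2$ and the vector $c/(2R)$. The solution is $x_*/R$, and we may use $\kappa=128R^2$ and $\tau=8R$.

In the general case, consider the map

$$(x,\lambda)\mapsto\big(\sqrt\mu\,x+Q\lambda,\ \ \sqrt\mu\,\lambda-Qx+c\big).$$

Its matrix has norm at most 2 and symmetric part $\sqrt\mu\,I$. At $x_*$ and $\lambda_*=(Qx_*-c)/\sqrt\mu$, its value is

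$$\big(\mu^{-1/2}((Q+\mu I)x_*-c),\ 0\big).$$

Comparison with $x=0$ in (16) gives $\|\lambda_*\|\le8R^2$. Change variables by adding $8R^2$ to every coordin of $\lambda$. The translated pair then solves the complementarity problem for this map on $\mathcal K\times\mathbb R^n_+$. After rescaling, we have an instance with $\kappa=16R$ and $\tau$ polynomial in $n$ and $R$.

In both cases, the output of the circuit is read from one instance with

$$\kappa=O(R^{1/\alpha_0}). \tag{19}$$

THEOREM 8. *Consider instances on semidefinite cones, either with symmetric $M$ or with general $M$. Solving them is P-hard under fast reductions, and the following statements are equivalent.*

(i) *Some exponent $\alpha<\alpha_0$ is attainable.*

(ii) *For every $\eta>0$, every language in* P *has uniform circuits of polynomial size and depth $O(\ell^\eta)$ on inputs of length $\ell$.*

(iii) *The exponent $0$ is attainable.*

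*In particular, the least attainable exponent is either $\alpha_0$ or $0$.*

*Proof.* Hardness follows from Theorem 5(a) and (19), since $\kappa$, $\tau$, and the length of the data are polynomial in $N$.

Assume (i), and put $\theta=\alpha/\alpha_0<1$. Fix a language in P. Let $\beta_*$ be the infimum of the positive rational numbers $\beta$ for which it has uniform circuits of polynomial size and depth $O(\ell^\beta)$. This infimum is finite.

Take such a family and put it in layered form, with $D=O(\ell^\beta)$ and $N\le\ell^{A}$. By Theorem 5(a), we construct in polylogarithmic depth an instance with

$$\kappa^{\alpha_0}=O(\ell^{\beta+A\varepsilon}),\qquad s\le\ell^{A'},$$

where $A'$ depends on $A$ and $\varepsilon$. Composing this construction with the solver from (i) gives uniform circuits of polynomial size and depth

$$O\big(\ell^{\theta(\beta+A\varepsilon)+A'\eta}\big).$$

Choosing first $\varepsilon$ and then $\eta$ small shows that $\beta_*\le\theta\beta$. Letting $\beta\downarrow\beta_*$, we get $\beta_*\le\theta\beta_*$. Hence $\beta_*=0$, which is (ii).

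Assume (ii). The solver of Lemma 7 runs in polynomial time, so its output bits are described by a language in P. Computing all of them in parallel gives (iii). Finally, (iii) implies (i). ∎

Statement (ii) would mean that no polynomial-time problem is inherently sequential, even by a small power of its input length. Unless it holds, the exponents of accelerated gradients and of the extragradient method are optimal among all algorithms covered by Definition 3.

For simple bounds we have the following versions.

THEOREM 9. *Consider instances on orthants, and let $0\le\alpha<\alpha_0$.*

(a) *Suppose that $\alpha$ is attainable, and fix $A,\eta>0$. Then layered circuits of depth $D$ and width at most $(\log D)^A$ can be evaluated with work $D^{O(1)}$ in parallel time $O(D^{\alpha/\alpha_0+\eta})$.*

(b) *Suppose that the instances are solved by uniform circuits of size $2^{(\log s)^{O(1)}}$ and depth $\kappa^\alpha(\log s)^{O(1)}$. Then, for every $\eta>0$, every language in* P *has uniform circuits of size $2^{(\log\ell)^{O(1)}}$ and depth $O(\ell^\eta)$.*

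*Proof.* In case (a), Theorem 5(b) gives $s=D^{O(1)}$ and $R\le D^{1+o(1)}$. The assertion follows from (19).

For (b), define $\beta_*$ as in the preceding proof, but allow quasi-polynomial size. Given a family with $D=O(\ell^\beta)$ and $\log N\le(\log\ell)^A$, apply Theorem 5(b) with $\varepsilon<1/A$. Then $R\le\ell^{\beta+o(1)}$ and $\log s=(\log\ell)^{O(1)}$. The composed circuits have quasi-polynomial size and depth at most $\ell^{\beta\alpha/\alpha_0+o(1)}$. As before, $\beta_*=0$. ∎

*Example.* Suppose that the exponent $0.49$ were attainable for strongly convex quadratics with nonnegativity constraints. By Theorem 9(a), $T$ successive squarings modulo an integer of $(\log T)^{O(1)}$ bits could then be performed in parallel time $O(T^{0.99})$, with work polynomial in $T$ and without being given the factorization. The presumed sequential nature of this computation underlies the time-lock puzzles of [20].

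## 5. Conclusions.

For strongly convex quadratic problems on semidefinite cones, the square root of the condition number measures parallel time, up to arbitrarily small powers of the size. Local methods solve these problems in about $\sqrt\kappa$ steps. Conversely, every computation of depth $D$ can be written as such a problem, of polynomial size, with $\sqrt\kappa$ close to $D$.

The results concern asymptotic complexity. The dimensions are polynomials of large degree, and we do not propose the reformulation as a numerical method. The optimality statements are conditional. They also do not restrict bounds that contain a fixed power of the dimension, such as the usual interior-point estimates.

It remains open whether Theorem 5(b) holds with polynomial dimension for every width. Semidefinite blocks enter the proof only through Lemma 2(a). A linear certificate for that lemma, with comparable order and weight, would extend Theorem 8 to problems with simple bounds.
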